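\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Mt}{M_1^{(2)}}
\newcommand{\Mh}{M_{\mathrm{hb}}}
\newcommand{\hU}{\widehat{U}}
\allowdisplaybreaks

\begin{document}
\title[Operation complexity and fast cooling]{The improved variant of simulated annealing: operation complexity and the exact scope of fast cooling}
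\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi's variant $M_2$ of simulated annealing replaces the minimum in the Metropolis rule by a maximum. It can converge under much faster cooling than the classical algorithm $M_1$, but its rates are unbounded, and whether it saves any work was left open. We prove that $M_2$ makes only linearly many jumps under logarithmic cooling, so that its gain over $M_1$ is real. We then show that this gain is exactly that of doubling the step length. For every target, temperature and observable, classical annealing with two proposal steps is as efficient as $M_2$ per function evaluation, up to universal constants. On $\{0,1\}^n$ we identify the targets for which $M_2$ converges under every cooling schedule and every external field: they are the valuated $\Delta$-matroids. For these, exponential cooling reaches relative accuracy $\epsilon$ in $O(n\log n\,\log(n/\epsilon))$ jumps, while for any other target some field forces logarithmic cooling. Finally, we prove a polynomial spectral gap bound, uniform in temperature and field, for a large class of valuated $\Delta$-matroids that contains the minimum-cost matching function of every graph.
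\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Classical simulated annealing $X^{M_1}$ minimizes a function $U$ on a finite set $\X$ by slowing down the uphill moves of a proposal chain $Q$. In the presence of local minima the temperature may decrease only logarithmically, at a speed set by a hill-climbing constant $c_{M_1}$ \citep{Hajek88,HS88}. \citet{Choi19} proposed to speed up the downhill moves instead. The resulting chain $X^{M_2}$ has a constant $c_{M_2}\le c_{M_1}$, and when $c_{M_2}\le0$ it converges under power law cooling.

That work leaves two questions. The first is posed in its Epilogue: the rates of $X^{M_2}$ are exponentially large, so does the speed-up survive when operations are counted instead of time? The second concerns the regime $c_{M_2}\le0$. It is not said which problems lie there, and the constants in the convergence bounds may be as large as $|\X|$, the cost of exhaustive search. This paper addresses both questions. Its contributions are as follows.

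\begin{enumerate}
\item \textbf{$X^{M_2}$ is two-step annealing}: Theorem \ref{thm:compare} compares $M_2$ with the Metropolis chain that takes two proposal steps before it accepts or rejects. The comparison is an operator inequality whose constants involve neither $U$ nor the temperature. It shows that the two-step chain is never more expensive than $M_2$, up to a factor $12$ and the cost of eight jumps.

\item \textbf{Operation complexity of $X^{M_2}$}: Theorem \ref{thm:jumps} bounds the number of jumps under any cooling schedule. Under logarithmic cooling it is at most $3t+O(\log t)$.

\item \textbf{A dichotomy for fast cooling}: Theorem \ref{thm:dichotomy} characterizes the targets on the hypercube for which fast cooling works under all external fields. For these it gives a number of jumps that is nearly linear in the dimension.

\item \textbf{Rapid mixing at every temperature}: Theorem \ref{thm:gap} shows that, for a large subclass of these targets, there is no bottleneck at any temperature.
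\end{enumerate}

We now describe the closest earlier work. The chain $M_2$ is a locally balanced process \citep{Zanella20,PG19}. \citet[Proposition 3.2]{LVZ25} compare such a process with the Metropolis chain when its balancing function is bounded, and the loss is the supremum of that function. For $M_2$ this loss is exponential in the inverse temperature, and it cannot be avoided, since $c_{M_2}<c_{M_1}$ is possible. \citet{PZ24} show that a discrete-time sampler with $k$ proposals per step gains at most a factor $k$ in spectral gap. The second half of our proof of Theorem \ref{thm:compare} is of that type; the new part is the treatment of unbounded rates.

Valuated $\Delta$-matroids were introduced by \citet{DW91}, and we use the more general polyhedral notion of \citet{CCLV25}. Their link with local search is classical. Rapid mixing at all temperatures is known for valuated matroids \citep{ALOV19,BH20}. For measures on $\Delta$-matroids, \citet{AASV21} treat sector-stable weights, such as the \emph{sum} over all perfect matchings of a vertex set. \citet{Anari26} treats squared Pfaffians, by means of a flip--repair walk that is the hard-constraint limit of $M_2$. Their hypotheses do not cover the weight of the \emph{best} matching at an arbitrary temperature, which Theorem \ref{thm:gap} does. \citet{CL26} give an approximation scheme for weighted common bases of two matroids, and apply it to transversal bases like those in Definition \ref{def:envelope}.

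Section \ref{sec:prelim} fixes the notation. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:algo} spells out the two-step algorithm, Section \ref{sec:epilogue} discusses the limits of the comparison, and Section \ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{One-step and two-step annealing}

Let $\X$ be finite with $|\X|\ge2$. After rescaling time, the proposal generator is $Q=P-I$, where $P$ is an irreducible stochastic matrix that is reversible with respect to a probability measure $\pi$. Set
\[
D:=\max\{1/P(x,y);\ x\ne y,\ P(x,y)>0\},\qquad K:=\tfrac12(I+P).
\]
For simple random walk on a regular graph, $D$ is the degree. Unless stated otherwise we shift $U$ so that $\min U=0$. We write $R:=\max U$, $U_{min}:=\{U=0\}$ and
\[
\hU(x):=\min\{U(y);\ K(x,y)>0\}
\]
for the best value among $x$ and its neighbours. The Gibbs distribution at temperature $T$ is $\pi_T=\pi w$, where $w=e^{-U/T}/Z_T$ and $Z_T=\sum_x\pi(x)e^{-U(x)/T}\le1$.

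\begin{definition}[The four generators]\label{def:gen}
For $x\ne z$, let
\begin{align*}
M_1(x,z)&:=P(x,z)\min\{1,w(z)/w(x)\},&
M_2(x,z)&:=P(x,z)\max\{1,w(z)/w(x)\},\\
\Mt(x,z)&:=K^2(x,z)\min\{1,w(z)/w(x)\},&
\Mh(x,z)&:=\sum_yK(x,y)\frac{K(y,z)w(z)}{Kw(y)}.
\end{align*}
The diagonal entries make the row sums vanish.
\end{definition}

All four are reversible with respect to $\pi_T$. The generator $\Mt$ is classical annealing with two lazy proposal steps. The two-step heat bath $\Mh$ is a standard data augmentation chain, of the same form as the Hamming ball sampler \citep{TY17} and the proximal sampler \citep{LST21}.

A \emph{cooling schedule} is a non-increasing $C^1$ function $T:[0,\infty)\to(0,\infty)$. We write $X^{M_2}$ for the chain whose generator $M_{2,t}$ at time $t$ is $M_2$ at temperature $T(t)$, and $J(t)$ for its number of jumps in $[0,t]$.

For $x\ne y$, the quantities $H_1(x,y)$ and $H_2(x,y)$ are the minima, over paths $(\gamma_i)$ of $Q$ from $x$ to $y$, of $\max_iU(\gamma_i)$ and of $\max_i\{U(\gamma_{i-1})\wedge U(\gamma_i)\}$ respectively. The hill-climbing constants are
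\[
c_{M_i}(Q,U):=\max_{x\ne y}\{H_i(x,y)-U(x)-U(y)\},\qquad i=1,2.
\]

\subsection{Review on Green operators}

Let $L$ be an irreducible generator that is reversible with respect to $\pi_T$. Inner products and norms are those of $\ell^2(\pi_T)$. We write $\cE_L(f):=\langle-Lf,f\rangle$, and $G(L)$ for the inverse of $-L$ on functions of mean zero. For such a function $\varphi$,
\begin{equation}\label{eq:green}
\langle\varphi,G(L)\varphi\rangle=\sup_{f\text{ non-constant}}\frac{\langle\varphi,f\rangle^2}{\cE_L(f)}.
\end{equation}
This is half the asymptotic variance of the time average of $\varphi$. The norm of $G(L)$ is the relaxation time $1/\lambda_2(-L)$. An inequality $\preceq$ between Green operators, in the sense of quadratic forms, therefore compares all asymptotic variances and all eigenvalues at once.

\subsection{Review on valuated $\Delta$-matroids}

On $\X=\{0,1\}^n$, $n\ge2$, we always let $P$ flip one uniformly chosen coordinate, so that $D=n$. We write $x^l$ and $x^{lm}$ for $x$ with the indicated coordinates flipped, and $|x-y|$ for the Hamming distance. For an external field $h\in\mathbb R^n$, let $U_h(x):=U(x)-h\cdot x$, shifted to have minimum $0$.

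\begin{definition}[Valuated $\Delta$-matroid]\label{def:delta}
A function $U:\{0,1\}^n\to\mathbb R$ is a valuated $\Delta$-matroid if, whenever some $U_h$ has exactly two minimizers $x$ and $y$, we have $|x-y|\le2$.
\end{definition}

The class is closed under adding fields. Taking large fields shows that it is closed under restriction to subcubes. By their exchange axiom, it contains the $M^\natural$-convex functions \citep{Murota03}. Examples are the negatives of gross substitutes valuations, and a linear cost plus a penalty proportional to the distance to the bases of a matroid.

A \emph{valuated matroid} of rank $n$ on a finite set $E$ is a map $\nu$ from the $n$-subsets of $E$ to $\mathbb R\cup\{\infty\}$ such that, for all $B_1,B_2$ and $e\in B_1\setminus B_2$, there is $e'\in B_2\setminus B_1$ with
\begin{equation}\label{eq:exchange}
\nu(B_1-e+e')+\nu(B_2-e'+e)\le\nu(B_1)+\nu(B_2).
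\end{equation}
The valuations of the maximal minors of a matrix over a valued field have this property \citep{DW92}. The next definition is modelled on the enveloping matroids of \citet{EFLS24}. Let $E=\{1,\dots,n\}\times\{0,1\}$ and $B_x:=\{(i,x_i);\ 1\le i\le n\}$.

\begin{definition}[Enveloped target]\label{def:envelope}
A function $U:\{0,1\}^n\to\mathbb R$ is enveloped if there is a valuated matroid $\nu$ of rank $n$ on $E$ such that, for all $x$ and $l\ne k$, we have $\nu(B_x)=U(x)$ and
\begin{equation}\label{eq:envelope}
2\nu\big(B_x-(l,x_l)+(k,1-x_k)\big)\ge\min\{U(x)+U(x^{lk}),\ U(x^l)+U(x^k)\}.
\end{equation}
\end{definition}

If $U$ is enveloped then so is $U_h$: subtract $\sum_{(i,a)\in B}h_i(a-\frac12)$ and a constant from $\nu(B)$.

\section{Main results}\label{sec:main}

The results fall into two groups.
\begin{itemize}
\item Theorems \ref{thm:compare} and \ref{thm:jumps} hold for arbitrary $U$ and $Q$, and concern the cost of $X^{M_2}$.
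\item Theorems \ref{thm:dichotomy} and \ref{thm:gap} are set on the hypercube, and concern the fast cooling regime.
\end{itemize}

\begin{theorem}[$M_2$ is equivalent to two-step annealing]\label{thm:compare}
For every $P$, $U$ and $T$,
\begin{gather}
G(M_2)\preceq G(\Mh)\preceq6\,G(M_2)+4I,\label{eq:hb}\\
\tfrac12G(M_2)\preceq G(\Mt)\preceq12D\,G(M_2)+8D\,I.\label{eq:met}
\end{gather}
\end{theorem}

To read this in operations, take simple random walk on a $D$-regular graph. The chain $M_2$ jumps at rate at least $1$, and \citet[Algorithm 1]{Choi19} evaluates $U$ at all $D$ neighbours after each jump. The chain $\Mt$ needs at most one evaluation per unit time on average. Let $C(L)$ be the mean number of evaluations in one relaxation time of $L$. Then \eqref{eq:met} gives
\[
C(\Mt)\le12\,C(M_2)+8D.
\]

\begin{rk}[Other balancing functions]
Let $L_g(x,y)=P(x,y)g(w(y)/w(x))$, where $g$ is non-decreasing, $g(1)=1$ and $g(s)=sg(1/s)>0$. Then $g(s)\le\max\{1,s\}$, so $G(M_2)\preceq G(L_g)$. Hence the upper bounds in Theorem \ref{thm:compare} hold with $L_g$ in place of $M_2$. This includes the common choice $g(s)=\sqrt s$.
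\end{rk}

\begin{rk}[The factor $D$ is needed]
On the complete graph with $D+1$ vertices, $2\cE_{M_2}(f)\ge D^{-1}\sum_{x,y}\pi_T(x)(f(x)-f(y))^2\ge\Var_{\pi_T}(f)$, so $\lambda_2(-M_2)\ge1/2$ for every $U$. If $U$ vanishes at two points and equals $1$ elsewhere, the indicator of one of them gives $\lambda_2(-\Mt)\le2(D^{-1}+e^{-1/T})$.
\end{rk}

At the level of hill-climbing constants the equivalence is an identity.

\begin{proposition}[Identification of $c_{M_2}$]\label{prop:c}
$c_{M_2}(Q,U)\vee0=c_{M_1}(K^2-I,U)$.
\end{proposition}

Our next result shows that the large rates of $X^{M_2}$ produce few extra jumps.

\begin{theorem}[Operation complexity of $X^{M_2}$]\label{thm:jumps}
For every cooling schedule, $x\in\X$ and $t\ge0$,
\[
t\,\min_y|Q(y,y)|\le\mE_xJ(t)\le3t+\log\frac1{\pi(x)}+\frac R{T(t)}.
\]
\end{theorem}

We turn to fast cooling. The condition $c_{M_2}\le0$ alone cannot imply efficiency, as it holds for a function that is constant except for one low point. The situation changes if the condition persists under external fields, which means that the linear part of the cost can be chosen freely.

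\begin{theorem}[Dichotomy for fast cooling]\label{thm:dichotomy}
For $U:\{0,1\}^n\to\mathbb R$, the following are equivalent.
\begin{enumerate}
\item\label{it:delta} $U$ is a valuated $\Delta$-matroid.
\item\label{it:c} $c_{M_2}(Q,U_h)\le0$ for every $h$.
\item\label{it:conv} For every $h$, every initial state and every cooling schedule with $T(t)\to0$, the chain $X^{M_2}$ with target $U_h$ converges in probability to the set of minimizers of $U_h$.
\end{enumerate}
If they hold and $T(t)=T_0e^{-t/(2n)}$ with $T_0\ge R$, then for all $x$ and $t$,
\begin{equation}\label{eq:fast}
\mE_x\hU(X^{M_2}_t)\le\big(1+2n\log(2n)\big)T(t),\qquad
\mE_xJ(t)\le\big(3+\log(2n)\big)t+n\log2+2.
\end{equation}
If they fail, there are $h$ and $\eta>0$ such that the convergence in \eqref{it:conv} fails from every initial state whenever $\int_0^\infty e^{-\eta/T(t)}\,dt<\infty$.
\end{theorem}

The algorithm knows $\hU(X_t^{M_2})$ and a point attaining it, because it evaluates all neighbours. By \eqref{eq:fast}, it reaches expected error $\epsilon T_0$ after $O(n\log n\,\log(n/\epsilon))$ jumps.

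\begin{rk}[The classical algorithm]
The analogue of \eqref{it:c} for $M_1$ holds only for affine $U$. Indeed, if a mixed second difference of $U$ is non-zero, then for some field the minimizers are the two ends of a diagonal of that square, and $c_{M_1}(Q,U_h)>0$.
\end{rk}

Theorem \ref{thm:dichotomy} is about energy barriers. It does not exclude entropic bottlenecks at positive temperature. For enveloped targets we rule these out too.

\begin{theorem}[Rapid mixing at every temperature]\label{thm:gap}
Let $U$ be enveloped. Then $U$ is a valuated $\Delta$-matroid, and for every external field and every $T>0$,
\[
\lambda_2(-M_2)\ge\lambda_2(-\Mh)\ge\frac1{128(n+1)^8}.
\]
\end{theorem}

\begin{corollary}[Principal minors and matchings]\label{cor:examples}
Identify $x\in\{0,1\}^n$ with a subset of $\{1,\dots,n\}$. Theorem \ref{thm:gap} and \eqref{eq:fast} apply to the following targets.
\begin{enumerate}
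\item\label{it:minor} $U(x)=v(\det A_{x,x})$. Here $A$ is a matrix with non-zero principal minors over a field with a real valuation $v$, and $A^{\mathsf T}=\sigma(A)$ for a field automorphism $\sigma$ that preserves $v$.
\item\label{it:match} $U(x)$ is the least cost of a matching in the subgraph induced by $x$ of an arbitrary simple graph. Here a matching pays $c_e\in\mathbb R$ for each of its edges $e$, and $s_i\in\mathbb R$ for each unmatched vertex $i\in x$.
\end{enumerate}
\end{corollary}

A minimizer has Gibbs probability at least $2^{-n}$. Started there, $\Mh$ therefore samples these Gibbs distributions to total variation error $\epsilon$ in a number of steps that is polynomial in $n$ and $\log(1/\epsilon)$, whatever the temperature.

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:compare}}

Write $\mu=\pi_T$ and $\Gamma(f):=\sum_{x,y}\mu(x)P(x,y)(f(x)-f(y))^2$. An edge $\{x,y\}$ has weight $\pi(x)P(x,y)\max\{w(x),w(y)\}$ in $\cE_{M_2}$, and weight $\pi(x)P(x,y)(w(x)+w(y))$ in $\Gamma$. Hence
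\begin{equation}\label{eq:Gamma}
\cE_{M_2}\le\Gamma\le2\cE_{M_2}.
\end{equation}
Given $f$, define its local average $g:=K(wf)/Kw$. The two usual formulas for a variance give
\begin{align}
\cE_{\Mh}(f)&=\frac12\sum_{x,y,z}\pi(y)K(y,x)K(y,z)\frac{w(x)w(z)}{Kw(y)}(f(x)-f(z))^2\label{eq:hb1}\\
&=\sum_{x,y}\mu(x)K(x,y)(f(x)-g(y))^2=\frac{A+B}2,\label{eq:hb2}
\end{align}
where $A:=\|f-g\|^2$ and $B:=\sum_{x,y}\mu(x)P(x,y)(f(x)-g(y))^2$.

We first prove \eqref{eq:hb}. The function $g$ minimizes the sum in \eqref{eq:hb2}. Replacing it by $f$ gives $\cE_{\Mh}\le\Gamma/2\le\cE_{M_2}$, and the first inequality follows from \eqref{eq:green}.

There is no reverse inequality between the forms, so we change the test function from $f$ to $g$. Write $g(x)-g(y)=(g(x)-f(x))+(f(x)-g(y))$. By \eqref{eq:Gamma} and Minkowski's inequality,
\[
\cE_{M_2}(g)^{1/2}\le\Gamma(g)^{1/2}\le\sqrt A+\sqrt B.
\]
Let $\varphi$ have mean zero, and put $a:=\langle\varphi,G(M_2)\varphi\rangle^{1/2}$ and $b:=\|\varphi\|$. Then
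\[
|\langle\varphi,f\rangle|\le|\langle\varphi,g\rangle|+|\langle\varphi,f-g\rangle|\le(a+b)\sqrt A+a\sqrt B.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:hb2},
\[
\langle\varphi,f\rangle^2\le2\big((a+b)^2+a^2\big)\cE_{\Mh}(f)\le(6a^2+4b^2)\,\cE_{\Mh}(f).
\]
In view of \eqref{eq:green}, this proves \eqref{eq:hb}.

Next, we have
\[
\cE_{\Mt}(f)=\frac12\sum_{x,y,z}\pi(y)K(y,x)K(y,z)\min\{w(x),w(z)\}(f(x)-f(z))^2.
\]
On one hand,
\[
\min\{w(x),w(z)\}(f(x)-f(z))^2\le2w(x)(f(x)-g(y))^2+2w(z)(f(z)-g(y))^2.
\]
On the other hand, every positive entry of $K$ is at least $1/(2D)$. So in each non-zero term of \eqref{eq:hb1} we have $Kw(y)\ge\max\{w(x),w(z)\}/(2D)$. These two observations give
\begin{equation}\label{eq:forms}
\tfrac12\cE_{\Mt}\le\cE_{\Mh}\le2D\,\cE_{\Mt}.
\end{equation}
Thus $\frac12G(\Mh)\preceq G(\Mt)\preceq2D\,G(\Mh)$, and \eqref{eq:met} follows from \eqref{eq:hb}.

\subsection{Proof of Proposition \ref{prop:c}}

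Let $x\ne y$ and $r\ge U(x)\vee U(y)$. We have $H_2(x,y)\le r$ if and only if some path of $Q$ from $x$ to $y$ has no two consecutive states above level $r$. Deleting the states above $r$ leaves a path of $K^2-I$ inside $\{U\le r\}$. Conversely, any such path gives a path of the first kind once the intermediate states are inserted. The elevation $H_1$ for the proposal $K^2-I$ is therefore $H_2(x,y)\vee U(x)\vee U(y)$. Subtract $U(x)+U(y)$ and maximize, noting that $\min_{x\ne y}U(x)\wedge U(y)=0$.

\subsection{Proof of Theorem \ref{thm:jumps}}

The lower bound holds because the rates of $M_2$ dominate those of $Q$. For the upper bound, let $\beta=1/T$ and let $p_t$ be the law of $X_t^{M_2}$, which has full support for $t>0$. Label each edge $e=\{y,z\}$ so that $U(y)\ge U(z)$. Its two probability fluxes are
\[
a_e:=p_t(y)M_{2,t}(y,z),\qquad b_e:=p_t(z)P(z,y),
\]
and $\sum_eb_e\le1$. By the forward equation and reversibility, the relative entropy $F(t):=\sum_yp_t(y)\log(p_t(y)/\pi_{T(t)}(y))$ satisfies
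\[
F'(t)=-S(t)+\beta'(t)\big(p_t(U)-\pi_{T(t)}(U)\big),\qquad S(t):=\sum_e(a_e-b_e)\log\frac{a_e}{b_e}.
\]
We have $(r-1)\log r\ge r-2$ for all $r>0$. This is trivial for $r\le2$, and otherwise follows from $\log r\ge1-1/r$. The mean jump rate thus obeys
\[
\sum_e(a_e+b_e)\le S(t)+3\sum_eb_e\le S(t)+3.
\]
Integrate, using $F(t)\ge0$, $F(0)\le\log(1/\pi(x))+\beta(0)R$ and $\pi_{T(t)}(U)\ge0$. We get
\begin{equation}\label{eq:jumps}
\mE_xJ(t)\le3t+\log\frac1{\pi(x)}+\beta(0)R+\int_0^t\beta'(s)\,p_s(U)\,ds.
\end{equation}
Since $p_s(U)\le R$, the theorem follows.

\subsection{Proof of Theorem \ref{thm:dichotomy}}

We need two lemmas. The first is a standard polyhedral argument.

\begin{lemma}[Two-step descent]\label{lem:descent}
Let $U$ be a valuated $\Delta$-matroid. Then $P\hU\le(1-1/n)U$. Moreover, any two states $x,y$ are joined by a path whose steps flip at most two coordinates and along which $U\le U(x)\vee U(y)$.
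\end{lemma}

\begin{proof}
Consider the polyhedron $\mathrm{conv}\{(z,U(z));\ z\in\X\}+(\{0\}\times[0,\infty))$. Each $(z,U(z))$ is a vertex, and the vertices of a bounded face are the minimizers of some $U_h$. Its bounded edges thus join states at distance at most $2$.

Fix $x$ and let $y\in U_{min}$. The tangent cone at a vertex is generated by the edge directions. So there are $\alpha_z\ge0$, indexed by the $z$ with $1\le|z-x|\le2$, such that
\[
y-x=\sum_z\alpha_z(z-x),\qquad U(x)\le\sum_z\alpha_z(U(x)-U(z)).
\]
All the vectors $z-x$ lie in one orthant, so $\sum_{z:\,z_l\ne x_l}\alpha_z\le1$ for each $l$. Put $b_l:=U(x)-\hU(x^l)\ge0$. If $z_l\ne x_l$ then $|z-x^l|\le1$, and so $U(x)-U(z)\le b_l$. It follows that
\[
U(x)\le\sum_z\alpha_z\sum_{l:\,z_l\ne x_l}b_l\le\sum_lb_l=n\big(U(x)-P\hU(x)\big),
\]
which is the first claim. In particular, every state has a decreasing path to $U_{min}$ with steps of at most two flips. The set $U_{min}$ is connected by such steps, because the graph of a bounded face is connected.
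\end{proof}

The second lemma holds on any state space. The function $U$ is useless as a Lyapunov function, because $M_2$ climbs arbitrarily high at a fixed rate. We cap it at a height of order $T$ above the best neighbour.

\begin{lemma}[Drift of $M_2$]\label{lem:drift}
Suppose that $D\ge2$ and $P\hU\le(1-\kappa)U$. Let $\tau:=T\log(2D)$ and $V_T:=\min\{U,\hU+\tau\}$. Then $M_2V_T\le-\kappa U+\tau$.
\end{lemma}

\begin{proof}
Fix $x$ and write $V=V_T$. Let $a_y:=U(x)-U(y)$ and $u:=(U(x)-\hU(x)-\tau)_+$, so that $V(x)=U(x)-u$. Using $PV\le P\hU+\tau$ and $V(y)\le U(y)$, we get
\begin{align*}
M_2V(x)&=PV(x)-V(x)+\sum_{y:\,a_y>0}P(x,y)(e^{a_y/T}-1)(V(y)-V(x))\\
&\le-\kappa U(x)+\tau+\Big[u+\sum_{y:\,a_y>0}P(x,y)(e^{a_y/T}-1)(u-a_y)\Big].
\end{align*}
We show that the bracket is non-positive. This is clear if $u=0$, so let $u>0$. Since $s\le Te^{s/T-1}$ for all real $s$, both $u$ and the sum of the positive terms are at most $Te^{u/T-1}$. A best neighbour has $a_y=u+\tau$, and its term is at most
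\[
-\frac\tau D\big(2De^{u/T}-1\big)\le-\tau e^{u/T}.
\]
The bracket is therefore at most $Te^{u/T}(2/e-\log(2D))<0$.
\end{proof}

Assume \eqref{it:delta}. Every $U_h$ is then a valuated $\Delta$-matroid, so it suffices to treat $h=0$. The paths of Lemma \ref{lem:descent} give $c_{M_1}(K^2-I,U)=0$, and Proposition \ref{prop:c} gives \eqref{it:c}.

Let $\ell:=\log(2n)$ and $m(t):=p_t(V_{T(t)})$. Then $p_t(\hU)\le m(t)\le p_t(U)$. The function $t\mapsto V_{T(t)}(y)$ is locally Lipschitz and non-increasing. So the two lemmas give, for almost every $t$,
\begin{equation}\label{eq:ode}
m'(t)\le-\frac{p_t(U)}n+\ell\,T(t),
\end{equation}
and hence
\begin{equation}\label{eq:gronwall}
p_t(\hU)\le m(t)\le Re^{-t/n}+\ell\int_0^te^{-(t-s)/n}T(s)\,ds.
\end{equation}

To prove \eqref{it:conv}, we may assume that $U$ is not constant. Let $\delta$ be its least positive value. If $T(t)\to0$, then \eqref{eq:gronwall} shows that $q(t):=p_t(\hU>0)\to0$. The chain leaves $U_{min}$ at rate at most $1$. From a state with $\hU=0<U$, it enters $U_{min}$ at rate at least $k(t):=e^{\delta/T(t)}/n$. Thus $r(t):=p_t(U>0)$ satisfies $r'\le1-k(r-q)$. As $k\to\infty$ and $q\to0$, we get $r\to0$.

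Now let $T(t)=T_0e^{-t/(2n)}$. The first bound in \eqref{eq:fast} follows from \eqref{eq:gronwall}. For the second, note that $\beta'=\beta/(2n)$. By \eqref{eq:ode},
\[
(\beta m)'\le\beta'p_t(U)-2\beta'p_t(U)+\ell .
\]
Therefore $\int_0^t\beta'(s)p_s(U)\,ds\le\beta(0)R+\ell t$. Insert this in \eqref{eq:jumps}, and use $\beta(0)R\le1$ and $\pi(x)=2^{-n}$.

Finally, suppose that \eqref{it:delta} fails. Some $U_h$ then has exactly two minimizers $x$ and $y$, with $|x-y|\ge3$. Add a small positive multiple of $x-y$ to $h$. This makes $x$ the only minimizer, while
\[
\eta:=\min\{U_h(z)-U_h(y);\ 1\le|z-y|\le2\}
\]
stays positive. Every path of $K^2-I$ from $y$ to $x$ reaches level $U_h(y)+\eta$. So $c_{M_2}(Q,U_h)\ge\eta$ by Proposition \ref{prop:c}, and \eqref{it:c} fails.

The chain leaves $y$ at rate $1$. At a neighbour of $y$, the rate of any other flip is at most $e^{-\eta/T(t)}$ times the rate of the flip back to $y$. Since $T$ is non-increasing, an excursion that starts at time $s$ fails to return at its next jump with probability at most $ne^{-\eta/T(s)}$. Given $X^{M_2}_{t_0}=y$, the probability of ever reaching distance $2$ from $y$ is thus at most $n\int_{t_0}^\infty e^{-\eta/T(s)}\,ds$. If the integral converges, this is less than $1$ for large $t_0$. Since $p_{t_0}(y)>0$, the chain avoids $x$ at all later times with positive probability. This proves the last assertion, and shows that \eqref{it:conv} fails.

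\subsection{Proof of Theorem \ref{thm:gap}}

The class of enveloped targets is closed under fields, so we take $h=0$ throughout.

Suppose that $U_{min}=\{x,y\}$ with $|x-y|\ge3$. Apply \eqref{eq:exchange} to $B_x$ and $B_y$. Each of the two resulting sets is either some $B_z$ with $z\notin U_{min}$, or of the form in \eqref{eq:envelope}. In both cases its value is positive, whereas $\nu(B_x)+\nu(B_y)=0$. This contradiction shows that $U$ is a valuated $\Delta$-matroid.

For the spectral gap, we build an auxiliary chain whose gap is at least $2$, and compare it with $\Mh$. For $I\subseteq E$ with $|I|\le n$, let
\[
W(I):=\max_{B\supseteq I,\ |B|=n}e^{-\nu(B)/T}\Big/\sum_ze^{-U(z)/T}.
\]
Given $x$, write $e_l=(l,x_l)$ and, for $l\ne m$,
\[
\mu(x):=W(B_x)=\pi_T(x),\qquad c_l(x):=W(B_x-e_l),\qquad d_{lm}(x):=W(B_x-e_l-e_m).
\]
Then $\mu\le c_l\le d_{lm}$. The weight $c_l$ takes the same value at both ends of an edge in direction $l$. The weight $d_{lm}$ takes the same value at the four corners of a square in directions $l,m$. The next lemma is a case of the exchange properties in \citet{Murota97}, and we include its short proof.

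\begin{lemma}\label{lem:ultra}
At every $x$, for distinct indices $l,m,r$,
\[
\mu\,d_{lm}\le c_lc_m,\qquad c_rd_{lm}\le\max\{c_md_{lr},\,c_ld_{mr}\}.
\]
\end{lemma}

\begin{proof}
Let $B_2$ attain $d_{lm}$. If $e_l\in B_2$, then $d_{lm}\le c_m$, and both claims follow from $\mu\le c_l$ and $c_r\le d_{lr}$. Assume that $e_l\notin B_2$.

Apply \eqref{eq:exchange} with $B_1=B_x$ and $e=e_l$. The two new sets contain $B_x-e_l$ and $B_x-e_m$, which gives the first claim.

For the second, let $B_1$ attain $c_r$ and take $e=e_l$ again. Either $e'\notin B_x$ or $e'=e_r$. In the first case the new sets contain $B_x-e_l-e_r$ and $B_x-e_m$. In the second they contain $B_x-e_l$ and $B_x-e_m-e_r$.
\end{proof}

The following argument is a discrete Bochner identity in the manner of \citet{BCDP06}. Ultrametrics supply the positivity, as they do in \citet{BH20}.

\begin{lemma}\label{lem:bochner}
Let $\mathcal C(f):=\frac12\sum_{x,l}c_l(x)(f(x^l)-f(x))^2$. Then $2\Var_\mu(f)\le\mathcal C(f)$ for all $f$.
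\end{lemma}

\begin{proof}
Fix $x$. Put $\rho_{lm}:=\mu d_{lm}/(c_lc_m)$ for $l\ne m$, and $\rho_{ll}:=\mu/c_l$. By Lemma \ref{lem:ultra} and $d_{lm}\ge c_m$,
\[
\rho_{ll}\le\rho_{lm}\le1,\qquad\rho_{lm}\le\max\{\rho_{lr},\rho_{mr}\}.
\]
For each $s$, the relation $\rho_{lm}\le s$ is therefore an equivalence relation on $\{l;\ \rho_{ll}\le s\}$, and it involves no other index. Hence the matrix $1-\rho_{lm}=\int_0^1\mathbf 1\{\rho_{lm}\le s\}\,ds$ is positive semidefinite.

Let $u_l(x):=f(x^l)-f(x)$ and $Lf:=\mu^{-1}\sum_lc_lu_l$. The generator $L$ is irreducible and reversible, with form $\mathcal C$. At each $x$,
\[
\mu\,(Lf)^2=\frac1\mu\sum_{l,m}(1-\rho_{lm})(c_lu_l)(c_mu_m)+\sum_lc_lu_l^2+\sum_{l\ne m}d_{lm}u_lu_m.
\]
The first term is non-negative. The sum of $u_lu_m$ over the four corners of a square is $(f(x)-f(x^l)-f(x^m)+f(x^{lm}))^2$, and $d_{lm}$ is constant on the square. So the last term is non-negative after summing over $x$. We obtain $\|Lf\|^2\ge2\,\mathcal C(f)$. Applied to an eigenfunction, this gives $\lambda_2(-L)\ge2$.
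\end{proof}

It remains to compare. Let
\[
\mathcal F(f):=\sum_{\{y,z\}:\,1\le|y-z|\le2}\min\{\mu(y),\mu(z)\}(f(y)-f(z))^2.
\]
We have $K^2(y,z)\ge1/(2n^2)$ for these pairs. So \eqref{eq:forms} gives $\mathcal F\le2n^2\cE_{\Mt}\le4n^2\cE_{\Mh}$.

As in Theorem \ref{thm:compare}, we change the test function. Let $\theta(x)$ maximize $\mu$ on $\{z;\ |z-x|\le2\}$, and let $g:=f\circ\theta$. Then $\|f-g\|^2\le2\mathcal F(f)$. By \eqref{eq:envelope}, $c_l(x)$ is at most the largest value of $\mu$ at the states $x,x^l,x^k,x^{lk}$ with $k\ne l$. All of these are within distance $2$ of both $x$ and $x^l$. Hence
\[
c_l(x)\le\min\{\mu(\theta(x)),\,\mu(\theta(x^l))\}.
\]
The subcube spanned by $\theta(x)$ and $\theta(x^l)$ has dimension at most $5$, and lies within distance $5$ of $x$. Apply Lemma \ref{lem:descent} in this subcube. It gives a self-avoiding path from $\theta(x)$ to $\theta(x^l)$, with at most $31$ steps of at most two flips, along which $\mu\ge c_l(x)$. By the Cauchy--Schwarz inequality, $c_l(x)(g(x^l)-g(x))^2$ is at most $31$ times the sum of the terms of $\mathcal F(f)$ along this path. A given term is used by at most $n(n+1)^5$ edges $\{x,x^l\}$. Therefore $\mathcal C(g)\le31n(n+1)^5\mathcal F(f)$. By Lemma \ref{lem:bochner},
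\[
\Var_\mu(f)\le2\Var_\mu(g)+2\|f-g\|^2\le32(n+1)^6\mathcal F(f)\le128(n+1)^8\,\cE_{\Mh}(f).
\]
Together with \eqref{eq:hb}, this proves the theorem.

\subsection{Proof of Corollary \ref{cor:examples}}

For item \eqref{it:minor}, attach to $(i,0)$ the $i$-th unit vector and to $(i,1)$ the $i$-th column of $A$. Let $\nu(B)$ be the valuation of the determinant of the vectors in $B$. This is a valuated matroid with $\nu(B_x)=U(x)$. The set in \eqref{eq:envelope} has value $v(\det A_{S+l,S+k})$, where $S=x\setminus\{l,k\}$. The Desnanot--Jacobi identity reads
\[
\pm\det A_{S+l,S+k}\det A_{S+k,S+l}=\det A_{S+l,S+l}\det A_{S+k,S+k}-\det A_{S,S}\det A_{S+l+k,S+l+k}.
\]
The two factors on the left have the same valuation, since $A^{\mathsf T}=\sigma(A)$. This gives \eqref{eq:envelope}.

For item \eqref{it:match}, take indeterminates $\xi_e$ and $\xi_i$ for the edges and vertices. Consider the finite sums $\sum_rp_r(\xi)\zeta^r$ with real exponents $r$ and rational polynomials $p_r$. Give their field of fractions the valuation defined by the least exponent. Let $A^-$ be skew-symmetric, with $A^-_{ij}=\xi_e\zeta^{c_e}$ for each edge $e=\{i,j\}$, $i<j$, and zeros at non-edges. Let $A:=A^-+\mathrm{diag}(\xi_i\zeta^{2s_i})$. Then $A^{\mathsf T}=\sigma(A)$, where $\sigma$ changes the sign of every $\xi_e$. Moreover,
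\[
\det A_{x,x}=\sum_{y\subseteq x}\mathrm{Pf}(A^-_{y,y})^2\prod_{i\in x\setminus y}\xi_i\zeta^{2s_i}.
\]
Distinct perfect matchings of $y$ give distinct monomials in the Pfaffian, and distinct sets $y$ give distinct monomials in the $\xi_i$. So the leading terms do not cancel, and $v(\det A_{x,x})=2U(x)$. Apply item \eqref{it:minor} with the valuation $v/2$.

\section{An acceptance-rejection substitute for $X^{M_2}$}\label{sec:algo}

\citet[Section 5]{Choi19} notes that $X^{M_2}$ has no evident acceptance-rejection implementation. By Theorem \ref{thm:compare} and Proposition \ref{prop:c}, its spectral guarantees are available from the following algorithm, which simulates $\Mt$. It needs no bound on $R$ and no scan of the neighbourhood.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{Proposal matrix $P$, cooling schedule $T(t)$, target function $U$, initial state $x$}
Advance the time $t$ by an exponential random variable with mean $1$.\;
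Draw $y$ from $K(x,\cdot)$ and then $z$ from $K(y,\cdot)$. Do not evaluate $U(y)$.\;
Replace $x$ by $z$ with probability $e^{-(U(z)-U(x))_+/T(t)}$. Repeat.\;
\caption{Two-step simulated annealing}
\end{algorithm}
\medskip

The algorithm also keeps up with $X^{M_2}$ in the setting of Theorem \ref{thm:dichotomy}. Suppose that $P\hU\le(1-\kappa)U$. The second proposal step picks a best point near $y$ with probability at least $1/(2D)$, and $se^{-s/T}\le T/e$ for $s\ge0$. Hence
\[
\Mt U\le-\frac\kappa{4D}\,U+\frac Te.
\]
The contraction rate is $4D$ times smaller than in Lemma \ref{lem:drift}, and each step is $D$ times cheaper.

\section{Epilogue: what the acceleration amounts to}\label{sec:epilogue}

Against classical annealing with the same proposal, $X^{M_2}$ is a real acceleration. By Theorem \ref{thm:jumps}, its smaller hill-climbing constant is not offset by additional jumps. By Theorem \ref{thm:compare}, however, the acceleration comes from looking two steps ahead, and the unbounded rates are not needed for it.

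The comparison has two limits. First, it concerns eigenvalues and asymptotic variances at each temperature. It does not say that the two chains find the same minima when quenched from a given state on an arbitrary landscape: as $T\to0$, $M_2$ takes a steepest downhill move, while $\Mt$ takes a random one. Second, the statement about evaluations uses the fact that $M_2$ never waits. A locally balanced process with a small jump rate obeys the same operator bounds, but it may save further work by skipping rejections.

\section{Conclusion and future work}\label{sec:conclusion}

We have determined the cost of $X^{M_2}$, matched it with a classical annealing chain, and characterized the targets on the hypercube for which fast cooling is robust to external fields.

The main question left open is whether Theorem \ref{thm:gap} holds for every valuated $\Delta$-matroid. Our proof needs the envelope to construct the weights $c_l$ and $d_{lm}$, and we have not been able to remove it. We also do not expect the exponent $8$ to be optimal. For proposals that flip more coordinates, the corresponding question is a weighted version of the problem of sampling from $0/1$ polytopes with short edges, raised by \citet{AASV21}.

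\end{document}
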